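\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Mod{\mathscr M}
\def\Cont{\mathscr C}
\def\Lebesgue{\mathrm L}
\def\PW{\mathsf{PW}}
\def\e{\mathrm e}
\def\iu{\mathrm i}
\def\dd{\mathrm d}
\def\T{\mathrm T}

\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Identifiability for\\ Modulo Hysteresis Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Modulo hysteresis models a converter that folds a signal into its dynamic range with imperfect resets of possibly positive duration.
Beckmann and Jeschke proved that oversampled outputs of their modified modulo hysteresis operator determine a bandlimited input, under bounds on the hysteresis and on the tails and curvature of the input.
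Their proof tracks the folds until the folding stops.
We give a short, self-contained proof that needs no analysis of the folds.
The operator leaves the signal unchanged before its starting point, and a classical orthogonality argument shows that the samples taken there suffice.
The sampling condition is the same, and none of the three bounds is required.
\end{abstract}

\begin{IEEEkeywords}
Unlimited sampling, modulo hysteresis, identifiability, one-sided sampling.
\end{IEEEkeywords}

\section{Introduction}

A signal $g$ of finite energy and bandwidth $\Omega$ is determined by its values on the grid $\T\Z$ whenever $0 < \T \leq \frac{\pi}{\Omega}$, by Shannon's sampling theorem~\cite{Shannon1948}.
A physical converter can record these values only while they lie in a fixed range $[-\lambda,\lambda]$.
Unlimited sampling~\cite{Bhandari2017,Bhandari2020} therefore reduces the signal modulo $2\lambda$ first, and the reduced samples still determine $g$ if $\T < \frac{\pi}{\Omega}$, see~\cite{Bhandari2020,Romanov2019}.
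Similar results hold for other pointwise encoders~\cite{Azar2025,Kvich2026}.

Encoders with memory arise when the resets are imperfect.
Florescu, Krahmer and Bhandari~\cite{Florescu2022} modelled this by {\em modulo hysteresis}, and Beckmann and Jeschke~\cite{Beckmann2025} modified the model to keep its output in range.
The main theorem of the latter paper, \cite[Corollary~1]{Beckmann2025}, gives identifiability for $\T < \frac{\pi}{\Omega}$.
Its proof has three steps.
First, a Taylor estimate and an induction separate folds of opposite sign.
Second, a distinction of four cases shows that the output eventually returns to the input, using a range bound whose proof is omitted there.
Third, \cite[Lemma~1]{Bhandari2020} is invoked to discard the finitely many altered samples.
The sequel~\cite{Beckmann2026} treats more general transitions.
It supplies the range bound and proves separation and return by the same method~\cite[Theorem~3, Proposition~3]{Beckmann2026}.

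In this work, we remove the first two steps and replace the third by a direct argument of a few lines.
We use only samples taken before the folding starts.
The idea of working from the unfolded past goes back at least to Romanov and Ordentlich~\cite{Romanov2019}, who used it for the ideal modulo encoder.
Section~\ref{sec:operators} recalls the operator and records the one property we need.
Section~\ref{sec:proof} proves identifiability, and Section~\ref{sec:scope} discusses related proofs and the scope of the result.

\section{Modulo Hysteresis Operators}\label{sec:operators}

The encoder has a threshold $\lambda > 0$, a {\em hysteresis} $h \geq 0$ and a {\em transient} $\alpha \geq 0$.
Each fold shifts the signal by $2\lambda - h$ over a time span $\alpha$, following the profile
\begin{equation*}
\varepsilon_\alpha(t) = \begin{cases}
0 & \text{if } t < 0,\\
t/\alpha & \text{if } 0 \leq t < \alpha,\\
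1 & \text{if } t \geq \alpha.
\end{cases}
\end{equation*}
For $\alpha = 0$ the middle case is empty.

\begin{definition}[Modified Modulo Hysteresis~\cite{Beckmann2025}]
Given $g: \R \to \R$ and a starting point $\tau_0 \in \R$, put $\kappa_0 = \tau_0$, $\zeta_0 = g$ and, for $n \in \N_0$,
\begin{align*}
\kappa_{n+1} &= \inf\bigl\{t > \kappa_n \bigm| |\zeta_n(t)| \geq \lambda\bigr\},\\
\zeta_{n+1} &= \zeta_n - (2\lambda - h) \sgn(\zeta_n(\kappa_{n+1})) \, \varepsilon_\alpha(\cdot - \kappa_{n+1}).
\end{align*}
Here $\inf\emptyset = \infty$, and $\zeta_{n+1} = \zeta_n$ if $\kappa_{n+1} = \infty$.
The output at time $t$ is $\Mod_\lambda^{h,\alpha} g(t) = \lim_{n \to \infty} \zeta_n(t)$.
\end{definition}

We evaluate the output only for $t < \tau_0$, where the limit always exists.
Its existence at later times, studied in~\cite[Proposition~2]{Beckmann2026}, plays no role in the proof.

\begin{lemma}\label{lem:past}
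Every $g: \R \to \R$ satisfies $\Mod_\lambda^{h,\alpha} g(t) = g(t)$ for all $t < \tau_0$.
\end{lemma}

\begin{proof}
All $\kappa_n$ are at least $\tau_0$, and $\varepsilon_\alpha$ vanishes on $(-\infty,0)$.
For $t < \tau_0$ we thus have $\zeta_{n+1}(t) = \zeta_n(t)$ for all $n$.
\end{proof}

\section{Identifiability via Orthogonality}\label{sec:proof}

Let $\PW_\Omega$ be the space of real-valued $u \in \Lebesgue^2(\R)$ whose Fourier transform $\hat u$ vanishes outside $[-\Omega,\Omega]$, so that
\begin{equation}\label{eq:inversion}
u(t) = \frac{1}{2\pi} \int_{-\Omega}^{\Omega} \hat u(\omega) \, \e^{\iu \omega t} \, \dd\omega
\quad \text{for } t \in \R.
\end{equation}
With the $\Lebesgue^2$ inner product this is a translation invariant Hilbert space.
Point evaluations are continuous on it, by~\eqref{eq:inversion} and the Cauchy--Schwarz inequality.
Apart from Plancherel's identity, we use two textbook facts, where $I = [-\frac{\pi}{\T},\frac{\pi}{\T}]$.
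\begin{itemize}
\item[(P)] Every proper closed subspace of a Hilbert space has a nonzero vector orthogonal to it.
\item[(F)] A function $\varphi \in \Lebesgue^1(I)$ is determined almost everywhere by its Fourier coefficients $\int_I \varphi(\omega) \, \e^{\iu k \T \omega} \, \dd\omega$, $k \in \Z$.
\end{itemize}

The next lemma is classical, being a special case of Carlson's theorem~\cite{Carlson1914}.
We prove it from scratch with the wandering vector argument from the theory of shift invariant subspaces, see~\cite{Halmos1961,Helson1964}.
The point is that a nonzero oversampled signal cannot be orthogonal to all of its delays along the grid.

\begin{lemma}\label{lem:half}
Let $0 < \T < \frac{\pi}{\Omega}$ and $m \in \Z$.
If $u \in \PW_\Omega$ satisfies $u(k\T) = 0$ for all integers $k < m$, then $u = 0$.
\end{lemma}

\begin{proof}
For $n \in \Z$ consider the closed subspaces
\begin{equation*}
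V_n = \bigl\{v \in \PW_\Omega \bigm| v(k\T) = 0 \text{ for all } k < n\bigr\},
\end{equation*}
which satisfy $V_{n+1} \subseteq V_n$.
Let $v \in V_n$ be orthogonal to $V_{n+1}$.
For each integer $k \geq 1$ the delay $v(\cdot - k\T)$ lies in $V_{n+1}$, so
\begin{equation*}
0 = \langle v, v(\cdot - k\T) \rangle = \frac{1}{2\pi} \int_I |\hat v(\omega)|^2 \, \e^{\iu k \T \omega} \, \dd\omega.
\end{equation*}
By complex conjugation the integral also vanishes for $k \leq -1$.
Hence, by (F), $|\hat v|^2$ is almost everywhere constant on $I$.
As it vanishes for $\Omega < |\omega| \leq \frac{\pi}{\T}$, we get $v = 0$.

By (P), this shows $V_n = V_{n+1}$ for all $n \in \Z$.
Therefore $u \in V_m$ lies in every $V_n$, that is, $u(k\T) = 0$ for all $k \in \Z$.
Now \eqref{eq:inversion} and (F) give $\hat u = 0$.
\end{proof}

Together, the two lemmas yield identifiability on all of $\PW_\Omega$.

\begin{theorem}\label{thm:main}
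Let $\lambda > 0$, $h \geq 0$, $\alpha \geq 0$, $\tau_0 \in \R$ and $0 < \T < \frac{\pi}{\Omega}$.
If $f, g \in \PW_\Omega$ satisfy
\begin{equation*}
\Mod_\lambda^{h,\alpha} f(k\T) = \Mod_\lambda^{h,\alpha} g(k\T)
\end{equation*}
for all $k \in \Z$ with $k\T < \tau_0$, then $f = g$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:past}, $f - g$ vanishes at $k\T$ for all integers $k < \lceil \tau_0/\T \rceil$.
By Lemma~\ref{lem:half}, $f - g = 0$.
\end{proof}

Let $\Cont^{1,1}_{\lambda-h,\tau_0}$ be the class of all $g$ such that $g$ and $g'$ are Lipschitz and $|g(t)| < \lambda - h$ for $|t| \geq |\tau_0|$.
Restricting Theorem~\ref{thm:main} to this class gives \cite[Corollary~1]{Beckmann2025}, whose curvature bound is read as void for $\alpha = 0$.

\begin{corollary}\label{cor:source}
Suppose that $0 \leq h < \lambda$ and $0 < \T < \frac{\pi}{\Omega}$.
Then the sequence $(\Mod_\lambda^{h,\alpha} g(k\T))_{k \in \Z}$ determines $g$ uniquely among all $g \in \PW_\Omega \cap \Cont^{1,1}_{\lambda-h,\tau_0}$ with $\|g''\|_\infty \leq \frac{2h}{\alpha^2}$.\qed
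\end{corollary}

\section{Comparison and Scope}\label{sec:scope}

The proof is now complete, and nothing in this section is needed for it.
Other routes to Lemma~\ref{lem:half} are known.
Dokuchaev~\cite[Theorem~1]{Dokuchaev2016} derives it from the boundary uniqueness theorem for Hardy spaces.
It also follows from the error bound for the Chebyshev predictors in~\cite{Romanov2019}.
Kvich and Eldar~\cite{Kvich2026} quote uniqueness from tail samples to treat lattice modulo encoders.
The argument in Section~\ref{sec:proof} needs neither complex function theory nor polynomial approximation.
Our contribution is to apply this old argument to modulo hysteresis, where it replaces the range bound, the separation lemma, the return lemma and the cited sampling lemma together.
Identifiability conditions are also announced in~\cite{Beckmann2026}.
Our comparison with that paper covers its fold analysis up to Proposition~3 only, so we claim no priority over it for the weaker hypotheses.

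These hypotheses do make a difference.
For $h = 0 < \alpha$, the curvature bound in Corollary~\ref{cor:source} admits only $g = 0$, whereas Theorem~\ref{thm:main} covers every $g \in \PW_\Omega$.
The theorem also covers inputs that never stop folding, as in~\cite[Fig.~5]{Beckmann2026}.
Moreover, the same proof applies to any encoder whose output equals $g$ on a left half-line, which may depend on $g$.
This includes the operators in~\cite{Florescu2022}, in~\cite[Lemma~3]{Beckmann2025} and in~\cite[Definitions~2 and~3]{Beckmann2026}.

The condition on $\T$ in Corollary~\ref{cor:source} cannot be relaxed to $\T \leq \frac{\pi}{\Omega}$, as the familiar sinc example shows.
Take $\alpha = 0$, $0 < h < \lambda$, $c = 2\lambda - h$ and $g(t) = c \, \frac{\sin(\Omega t)}{\Omega t}$, and choose $\tau_0 < 0$ with $g \in \Cont^{1,1}_{\lambda-h,\tau_0}$.
Each fold resets the modulus of the output to $\lambda - h$, so consecutive folds are at least $h/\|g'\|_\infty$ apart.
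The output thus exists everywhere, lies in $[-\lambda,\lambda]$ and is congruent to $g$ modulo $c$.
For $\T = \frac{\pi}{\Omega}$ all of its samples lie in $c\Z \cap [-\lambda,\lambda] = \{0\}$, so they equal those of the zero input.

Finally, Theorem~\ref{thm:main}, like \cite[Corollary~1]{Beckmann2025}, concerns uniqueness only.
Recovery from the past alone is unstable, since delaying a fixed signal makes its samples before $\tau_0$ uniformly small while preserving its norm.
The return property therefore keeps its separate role in the reconstruction from finitely many samples in~\cite[Section~III]{Beckmann2025}.

\end{document}
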